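# Exact SPECT Reconstruction of Piecewise Polynomial Objects with Smooth Edges from Finitely Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a convex regularizer can remove staircasing entirely from SPECT reconstruction with finitely many views. The model is continuous, with uniform attenuation and an ideal parallel-hole detector. The objects are piecewise polynomial, with smooth disjoint edges of nowhere vanishing contrast. We study a variant of total generalized variation (TGV) that places all orders under one Euclidean norm. For positive attenuation and a small length parameter, we prove that it recovers such an object exactly from every sufficiently dense finite set of pairs of opposite views. This holds in two dimensions and, under a Morse condition on the edges, in three. Without attenuation, exact recovery holds in the plane if the edges contain no conic arc, and almost surely for random views, but it can fail for an ellipse. Error bounds are obtained for the Poisson likelihood. In contrast, a positive piecewise affine planar object with unequal slopes is never recovered from finitely many views by the infimal convolution regularizer, nor by second-order TGV with a small ratio of weights.

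*Mathematics subject classification:* 44A12, 49Q20, 65J22, 68U10.

*Key words:* SPECT, Staircasing Artifacts, Infimal Convolution, Exact Recovery, Few-view Tomography.

## 1. Introduction

This article shows that objects with both curved edges and nonconstant intensities can be reconstructed exactly, by convex minimization, from finitely many ideal SPECT views. It also determines how much of this the infimal convolution regularizer (ICTV) achieves for piecewise affine planar objects.

Total variation (TV) regularization keeps edges sharp, but it turns ramps into staircases, particularly when views are few [23]. ICTV [9] and TGV [6] were designed to counter this effect. Wu, Li, Zeng, Xu and Krol [22] brought ICTV into SPECT, motivated in part by its larger null space. They observed reduced staircasing on a phantom containing a disc of linear intensity, and proposed TGV as the next candidate. Their work raises a basic question. If the noise is removed and the number of views stays finite, does any of these models return such a phantom?

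Exact few-view recovery of piecewise constant phantoms by TV was observed in [8, 19]. There are analyses for discrete images [11], for wavelet-sparse images [1], and for axis-parallel edges with anisotropic TV and Fourier data [13]. For curved edges, De Castro, Duval and Petit [10] prove stability of piecewise constant images under an assumed source condition, and note that sufficient conditions for identifiability are largely open. We know of no exact recovery theorem for piecewise polynomial objects with curved edges from finitely many projections.

The first issue is what the existing models can do. Consider positive piecewise affine planar objects with smooth disjoint edges of nonvanishing contrast. We prove that TV can recover such an object from finitely many views precisely when all its slopes vanish, and ICTV precisely when all its slopes are equal. In this sense ICTV gains over TV exactly its null space. TGV with a small ratio of weights also fails when the slopes differ.

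The second issue is whether the failure can be repaired. TGV adds the norms of its terms of different orders. We take one Euclidean norm of all the terms instead. When its length parameter is small, this functional recovers piecewise polynomial objects of any prescribed degree, with edges as above, from finitely many views. The conditions on the views are (V1)–(V3) in Section 2, and they allow a limited angular range. The number of views depends on the object, and we give no explicit bound for it.

The functional is related to the over-parameterized model of [17], which penalizes polynomial coefficients in a fixed basis. We use the Taylor basis at the current point. Dual certificates are used as in [7, 8, 10]. The main work is to construct a certificate and then to match its values on the edges exactly by finitely many backprojections. For this we borrow layer stripping from support theorems [5], the use of opposite attenuated rays as two equations [20], the chord involutions of [14, 15], and an inequality of Lasota–Yorke type [16].

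Section 2 sets up the model. Section 3 constructs certificates, and Section 4 solves the interpolation problem on the edges. The recovery theorems are proved in Section 5. Section 6 treats TV, ICTV and TGV, and Section 7 concludes.

## 2. Mathematical Model of Few-view SPECT

Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\in\{2,3\}$. A *view* is a vector $\theta\in S^1$. For $d=3$, $S^1$ is the unit circle of the horizontal plane $x_3=0$. Let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$. For an attenuation coefficient $\mu\ge0$ and a function $u$ extended by zero outside $\Omega$, put

$$R_\theta u(y):=\int_{\mathbb R}e^{\mu t}u(y+t\theta)\,dt,\qquad R_\theta^*q(x):=e^{\mu\theta\cdot x}q(\pi_\theta x).$$

For a finite set $\Theta$ of views, the expected counts are $Au+\gamma$. Here $\gamma>0$ is the background and

$$Au:=\big(e^{-\mu\sqrt{1-|y|^2}}R_\theta u(y)\big)_{\theta\in\Theta,\ |y|<1}.$$

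We write $V(\Theta)$ for the space of sums $\sum_{\theta\in\Theta}R_\theta^*q_\theta$ with $q_\theta\in C^1$.

Let $\Gamma\subset\Omega$ be a nonempty finite union of disjoint closed embedded $C^\infty$ curves or surfaces. Let $\Omega_i$ be the components of $\Omega\setminus\Gamma$, and let $d_\Gamma$ be the distance to $\Gamma$. Denote by $\mathcal P_k$ the polynomials of degree at most $k$, and by $\mathcal S_k$ the functions that belong to $\mathcal P_k$ on each $\Omega_i$.

An *object of degree $k$* is a nonnegative $f\in\mathcal S_k$ whose jump vanishes nowhere on $\Gamma$. The unit normal $\nu$ points to the higher side. On each component of $\Gamma$, the contrast $F:=f^+-f^-$ is then a polynomial that is positive on that component.

All noiseless models are minimized subject to

$$u\ge0,\qquad R_\theta u=R_\theta f\quad(\theta\in\Theta).\tag{2.1}$$

The objectives of the TV, ICTV and TGV models are, respectively,

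$$|Du|(\Omega),\qquad \lambda_1|Du_1|(\Omega)+\lambda_2|D^2u_2|(\Omega),\qquad \lambda_1|Du-\xi|(\Omega)+\lambda_2|E\xi|(\Omega).$$

Here $\lambda_1,\lambda_2>0$, $u=u_1+u_2$, $E\xi$ is the symmetrized derivative of an auxiliary vector field, and matrix norms are Frobenius norms. A model *recovers* $f$ if it has minimizers and all of them have $u=f$. It *misses* $f$ if no minimizer has $u=f$.

We now define the *coupled model*. Fix a length $L>0$. For $w=(w_\alpha)_{|\alpha|\le k}$ with components in $BV(\Omega)$, set $w_\alpha:=0$ for $|\alpha|=k+1$ and

$$\mathcal Dw:=\big(L^{|\alpha|}(D_iw_\alpha-w_{\alpha+e_i})\big)_{|\alpha|\le k,\ i\le d},\qquad J(w):=|\mathcal Dw|(\Omega).\tag{2.2}$$

The model minimizes $J$ subject to (2.1) with $u=w_0$. For $k=0$ it is the TV model. For $k=1$ its objective is, formally,

$$\int_\Omega\sqrt{|\nabla u-\xi|^2+L^2|\nabla\xi|^2}.$$

Let $M:=\dim\mathcal P_k$, and define the isomorphism $j_x:\mathcal P_k\to\mathbb R^M$ by $j_xP:=(L^{|\alpha|}\partial^\alpha P(x))_\alpha$. Given a basis $(P_l)$ of $\mathcal P_k$, every $w$ is uniquely of the form $w_\alpha=\sum_la_l\,\partial^\alpha P_l$ with $a_l\in BV(\Omega)$. The product rule gives

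$$\mathcal Dw=\sum_l j_xP_l\otimes Da_l.\tag{2.3}$$

Thus $\mathcal Dw$ vanishes on a connected open set exactly when $w$ consists there of the derivatives of one polynomial. The family $w^f$ of piecewise derivatives of $f$ satisfies $\mathcal Dw^f=j_yF\otimes\nu\,\mathcal H^{d-1}|_\Gamma$.

Finally, fix a nonempty open set $\Sigma\subset S^1$. We consider finite sets $\Theta_n$ that *become dense* in $\Sigma$, meaning that every $\theta\in\Sigma$ is a limit of views $\theta_n\in\Theta_n$. In Sections 4 and 5 we also assume one of the following.

- **(V1)** $\mu>0$ and $\Theta_n=-\Theta_n$. If $d=3$, all critical points of $x_3|_\Gamma$ are nondegenerate.
- **(V2)** $\mu=0$, $d=2$, and $\Gamma$ contains no arc of a nondegenerate conic.
- **(V3)** $\mu=0$, $d=2$, and $\Theta_n$ consists of the first $n$ terms of an independent sequence distributed uniformly in $\Sigma$. Conclusions then hold almost surely.

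## 3. Dual Certificates

In this section we construct a certificate without regard to the views, and identify perturbations that preserve it.

We call $p\in C(\overline\Omega)$ a *certificate* for $f$ if there are $c>0$ and a field $Z\in W_0^{1,4}(\Omega;\mathbb R^{M\times d})$, necessarily continuous, such that

$$-\operatorname{div}(Z^\top j_xP)=pP\quad\text{for all }P\in\mathcal P_k,\tag{3.1}$$

$$Z=\frac{j_yF\otimes\nu}{|j_yF|}\ \text{ on }\Gamma,\qquad |Z|\le1-c\,d_\Gamma^2\ \text{ in }\Omega.\tag{3.2}$$

Specifying $Z$ is the same as specifying vector fields $Y[P]=Z^\top j_xP$ that depend linearly on $P$.

**Lemma 3.1.** *If $p$ is a certificate, then for every $w$,*

$$J(w)-J(w^f)-\int_\Omega p\,(w_0-f)\ge c\int_\Omega d_\Gamma^2\,d|\mathcal Dw|.\tag{3.3}$$

*Proof.* Multiply (3.1) for $P_l$ by $a_l$, integrate by parts and sum. This is justified by approximating $Z$ in $W_0^{1,4}$, since $BV\subset L^{4/3}$. By (2.3), $\int pw_0=\int Z:d\mathcal Dw$. By (3.2), this equals $J(w^f)$ when $w=w^f$, and is always at most $J(w)-c\int d_\Gamma^2\,d|\mathcal Dw|$. □

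Near $\Gamma$ we use coordinates $x=y+s\nu(y)$, $|s|<s_0$. Write $dx=\omega(y,s)\,ds\,dy$, so that $\omega(y,0)=1$. For a scalar $a(y,s)$ and a tangent vector $X(y,s)\in T_y\Gamma$, set

$$[a,X]:=\omega^{-1}\big(a\nu+(I+s\nabla_\Gamma\nu)X\big).$$

The change of variables formula gives

$$\operatorname{div}[a,X]=\omega^{-1}(\partial_sa+\operatorname{div}_\Gamma X).\tag{3.4}$$

We also fix $H\in C_c^\infty(-1,1)$ with $H=1$ near $0$.

**Lemma 3.2.** *For every object $f$ of degree $k$ there is $L_0>0$ such that, for $0<L\le L_0$, $f$ has a certificate $p_0\in C_c^\infty(\Omega)$.*

*Proof.* The constants below are independent of $L\le1$. Condition (3.2) prescribes the normal flux

$$\frac{j_yP\cdot j_yF}{|j_yF|}=\sum_\alpha L^{2|\alpha|}\frac{\partial^\alpha F}{|j_yF|}\,\partial^\alpha P.$$

Since $F>0$ on $\Gamma$, the quotients are bounded in every $C^m(\Gamma)$, and $F/|j_yF|=1+O(L^2)$. On $\Gamma$, the derivative $\partial^\alpha P$ is a sum of tangential operators of order at most $|\alpha|-j$ applied to $\partial_s^jP$. Moving these operators onto the coefficients, at the cost of a divergence, gives

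$$\frac{j_yP\cdot j_yF}{|j_yF|}=\sum_{j=0}^kb_j(y)\,\partial_s^jP+\operatorname{div}_\Gamma X[P],\tag{3.5}$$

where $b_0=1+O(L^2)$ and $b_j=O(L^{2j})$. The tangent field $X[P]$ is linear in $j_yP$. Only $\alpha\ne0$ contributes to it, with coefficients $O(L^{2|\alpha|})$ and derivatives of $P$ of order less than $|\alpha|$. Hence

$$|X[P]|\le CL^2|j_yP|,\qquad|\operatorname{div}_\Gamma X[P]|\le CL|j_yP|.\tag{3.6}$$

Choose $G\in C_c^\infty(-1,1)$ and $\kappa>0$ such that

$$G^{(j)}(0)=0\ \ (j<k),\qquad G^{(k)}(0)=1,\qquad|G^{(k)}(t)|\le1-\kappa t^2\ \ (|t|\le1).$$

To obtain $G$, take a narrow bump with a nondegenerate maximum $1$ at $0$. Cancel its first $k$ moments on each half-interval by small functions supported in $1/2<|t|<1$, and integrate $k$ times from $0$.

Put $\rho:=L^{3/2}$, $t:=s/\rho$, and

$$v:=\rho^k\Big(G(t)+H(t)\sum_{j=0}^{k+1}c_j(y)\frac{t^j}{j!}\Big),$$

with $c_k:=b_0-1$ and $c_{k-j}:=(-\rho)^{-j}b_j$ for $1\le j\le k$. These coefficients are $O(L^{1/2})$. We choose $c_{k+1}$ below. Define

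$$Y[P]:=\Big[\sum_{j=0}^k(-1)^j\partial_s^{k-j}v\;\partial_s^jP+H(t)\operatorname{div}_\Gamma X[P],\ \ -\rho^{-1}H'(t)X[P]\Big]$$

for $|s|<\rho$, and $Y[P]:=0$ elsewhere.

Normal lines are straight, so $\partial_s^{k+1}P=0$. In (3.4) the sum therefore telescopes and the terms containing $X[P]$ cancel. This gives (3.1) with $p_0:=-\omega^{-1}\partial_s^{k+1}v$. By (3.5), the equality in (3.2) holds.

It remains to bound $Z$. As a linear function of $j_xP$, the $j$th term of the sum has coefficients $O((\rho/L)^j)$. By Taylor's formula, $j_yP$ is obtained from $j_xP$ by a matrix that is polynomial in $\rho t/L$ and equals the identity at $t=0$. Using (3.6) and $\rho/L=L^2/\rho=L^{1/2}$, we obtain, for bounded $c_{k+1}$,

$$Z=G^{(k)}(t)\,\mathbf e\otimes\nu+O(L^{1/2}+|c_{k+1}|)\quad\text{in }C^2([-1,1]),$$

uniformly in $y$. Here $\mathbf e$ is the coordinate vector for $\alpha=0$.

At $t=0$, the coefficient $c_{k+1}$ leaves $Z$ unchanged and adds $c_{k+1}\mathbf e\otimes\nu$ to $\partial_tZ$. Moreover $Z:(\mathbf e\otimes\nu)=1+O(L^2)$ there, and $G^{(k+1)}(0)=0$. So there is a smooth $c_{k+1}(y)=O(L^{1/2})$ for which $\partial_t|Z|^2=0$ at $t=0$.

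The function $|Z|^2-(G^{(k)})^2$ now vanishes with its first derivative at $0$, and is $O(L^{1/2})$ in $C^2$. Hence $|Z|^2\le1-(\kappa-CL^{1/2})t^2$, which proves (3.2) for small $L$. □

**Lemma 3.3.** *Let $p_0$ be a certificate. If $e\in C^1(\overline\Omega)$ vanishes on $\Gamma$, is orthogonal to $\mathcal S_k$ and has small enough $C^1$ norm, then $p_0+e$ is a certificate. The field $Z$ changes uniformly by $O(\|e\|_{C^1})$.*

*Proof.* For a basis polynomial $P$, let

$$\zeta_1:=\Big[-H(s/s_0)\int_0^seP\omega\,ds',\ 0\Big].$$

Since $e=0$ on $\Gamma$, we have $|\zeta_1|\le C\|e\|_{C^1}d_\Gamma^2$. The function $eP+\operatorname{div}\zeta_1$ vanishes in a fixed tube about $\Gamma$ and has integral zero on each $\Omega_i$.

On a bounded connected Lipschitz domain, the divergence has a bounded right inverse from the $L^4$ functions of mean zero into $W_0^{1,4}$ [4]. Apply it on each $\Omega_i$ with the tube removed. We get a field $\zeta_2$, zero in the tube, with $-\operatorname{div}(\zeta_1+\zeta_2)=eP$ and $\|\zeta_2\|_\infty\le C\|e\|_{C^1}$. Adding $\zeta_1+\zeta_2$ to $Y[P]$ changes $Z$ by at most $C\|e\|_{C^1}d_\Gamma^2$, so (3.2) persists. □

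## 4. Interpolation on the Edges

Lemma 3.3 requires exact agreement on $\Gamma$. In this section we show that finitely many views provide it, with bounds uniform in $n$.

A sequence of functions $(r_n)$ is *bounded* if, for every $m$, $r_n\in C^m$ for large $n$ and $\limsup\|r_n\|_{C^m}<\infty$. It is *supported in* an open set if the supports lie in one compact subset of that set. Statements about sequences are required only for large $n$. A *ridge sequence* is a sequence $R_{\theta_n}^*q_n$ with $\theta_n\in\Theta_n$ and $(q_n)$ bounded.

Let $\ell$ be a line through $y\in\Gamma$ with direction $\theta\in\Sigma$. We call $(y,\ell)$ *solvable* if $y$ has an open neighborhood $U_0\subset\Gamma$ with the following property. For every $\eta>0$ there is an open neighborhood $U\subset U_0$ of $y$ such that each bounded sequence supported in $U$ agrees on $U_0$ with a finite sum of ridge sequences that vanish on $\{x\in\overline\Omega:\operatorname{dist}(x,\ell)>\eta\}$.

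**Lemma 4.1.** *If $\ell$ is transversal to $\Gamma$ at $y$, then $(y,\ell)$ is solvable.*

*Proof.* For small $U_0$ and $\theta'$ near $\theta$, the map $\pi_{\theta'}|_{U_0}$ is a diffeomorphism onto its image, depending smoothly on $\theta'$. Take $\theta_n\to\theta$ and $q_n:=(e^{-\mu\theta_n\cdot x}r_n)\circ(\pi_{\theta_n}|_{U_0})^{-1}$, extended by zero. The support condition holds when $U$ is small. □

We call $(y,\ell)$ a *simple tangency* if $\ell$ is tangent at $y$ and the normal curvature in its direction is nonzero. In that case the Morse lemma with parameters gives coordinates $(\tau,z)$ on $U_0$, and coordinates on the detector, in which

$$\pi_{\theta'}(\tau,z)=(\tau^2,z).$$

They depend smoothly on $\theta'$ near $\theta$, and $z$ is absent if $d=2$. Let $\sigma_{\theta'}$ be the involution $\tau\mapsto-\tau$.

A $C^{2m}$ function that is even in $\tau$ is a $C^m$ function of $(\tau^2,z)$, with control of norms [21]. There is also an extension operator from a half-space that is bounded in every $C^m$ [18]. After a cutoff, these facts give the following.

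**(E)** For every $\eta>0$ there are neighborhoods of $y$ and $\theta$ with this property. If $(e_n)$ is bounded and supported in the first, $\theta_n$ lies in the second, and $e_n\circ\sigma_{\theta_n}=e_n$, then $e_n=q_n\circ\pi_{\theta_n}$ on $U_0$. Here $(q_n)$ is bounded, and $q_n\circ\pi_{\theta_n}$ vanishes in $\overline\Omega$ at distance more than $\eta$ from $\ell$.

**Lemma 4.2.** *Under (V1), every simple tangency is solvable.*

*Proof.* Take $\theta_n\to\theta$, put $t:=\theta_n\cdot x$, and let a star denote composition with $\sigma_{\theta_n}$. For $r=r_n$ supported near $y$, set

$$e_+:=\frac{re^{-\mu t^*}-r^*e^{-\mu t}}{2\sinh\mu(t-t^*)},\qquad e_-:=\frac{r^*e^{\mu t}-re^{\mu t^*}}{2\sinh\mu(t-t^*)}.$$

The numerators and the denominator are odd in $\tau$. The denominator is $\tau$ times a smooth function bounded away from zero. So $e_\pm$ are bounded sequences that are even in $\tau$. Since $r=e^{\mu t}e_++e^{-\mu t}e_-$, property (E) represents $r$ by the views $\theta_n$ and $-\theta_n$. □

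Now let $\mu=0$ and $d=2$, so that opposite views carry the same information. Fix a simple tangency and $\eta>0$. Let $I\ni y$ be an open arc of nonvanishing curvature. We take it so short that its tangent directions, oriented like $\theta$, lie in $\Sigma$, and that (E) applies to these directions and to sequences supported in $I$.

For each such direction $\theta'$, the map $\sigma_{\theta'}$ is an involution of $I_{\theta'}:=I\cap\sigma_{\theta'}(I)$. It exchanges the ends of the chords parallel to $\theta'$. Any $a,b\in I$ are exchanged by one of these maps, which we denote by $\sigma_{ab}$.

Let $\mathcal E$ be the span of the sequences $\psi_n+\psi_n\circ\sigma_{\theta_n}$, where $\Theta_n\ni\theta_n\to\theta'$ and $(\psi_n)$ is bounded and supported in $I_{\theta'}$. By (E), it suffices to show that $\mathcal E$ contains all bounded sequences supported in some neighborhood of $y$.

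A *word* is a composition $h=\sigma_1\circ\cdots\circ\sigma_l$ of these involutions, on an open arc where it is defined. Approximating its directions from $\Theta_n$ gives words $h_n\to h$, smoothly on compact subarcs. By telescoping,

$$\psi_n-(-1)^l\psi_n\circ h_n\in\mathcal E\tag{4.1}$$

for every bounded $(\psi_n)$ supported in the range of $h$. Derivatives of words are taken with respect to arc length.

**Lemma 4.3.** *Suppose that no neighborhood of $y$ in $\Gamma$ lies on a conic. Then there are a closed arc $\Lambda\subset I$ with $y\in\Lambda^\circ$, and words $h_1,\dots,h_N$ defined on $\Lambda$, such that $|h_i'|<1/2$ and $\Lambda\subset\bigcup_ih_i(\Lambda^\circ)$.*

*Proof.* Take $b,c\in I$ on opposite sides of $y$. For $a$ between them, the word $\phi_a:=\sigma_{ca}\circ\sigma_{bc}\circ\sigma_{ab}$ fixes $a$. If dots denote unit tangents, then

$$|\sigma_{ab}'(a)|=\frac{|\det(\dot a,b-a)|}{|\det(\dot b,b-a)|}.$$

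The derivative at a fixed point does not depend on the parametrization. We may thus use affine coordinates in which $b=(1,0)$, $c=(0,1)$, and the tangents at these points are the coordinate axes. With $a=(X,Y)$,

$$|\phi_a'(a)|=\frac{X\det(\dot a,b-a)}{Y\det(\dot a,c-a)}.$$

This equals $1$ exactly when

$$\dot XY(1+X-Y)+X\dot Y(1-X+Y)=0,$$

that is, when the derivative of $XY/(1-X-Y)^2$ along the arc vanishes. The arc does not lie on a conic, so $|\phi_a'(a)|\ne1$ for some $a$.

Let $\phi$ be whichever of $\phi_a^{\pm1}$ contracts a neighborhood $W$ of $a$. Choose $\Lambda$ so that $\sigma_{ya}(\Lambda)\subset W$. For $x\in\Lambda$ and large $j$, the word $\sigma_{ax}\circ\phi^j\circ\sigma_{ya}$ is defined on $\Lambda$, maps $y$ to $x$, and has derivative of modulus less than $1/2$. Compactness completes the proof. □

**Lemma 4.4.** *Under (V2) or (V3), every simple tangency is solvable.*

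*Proof.* Assume first that Lemma 4.3 applies. Choose $\chi_i\in C_c^\infty(h_i(\Lambda^\circ))$ with sum $1$ on $\Lambda$. Let $l_i$ be the length of the word $h_i$, and put

$$T_nr:=\sum_{i=1}^N(-1)^{l_i}(\chi_ir)\circ h_{i,n}.$$

We work in $H_0^m(\Lambda)$, with functions extended by zero and norm $|r|_m:=\|r^{(m)}\|_{L^2}$. The terms of $(T_nr)^{(m)}$ containing $r^{(m)}$ have total norm at most $N2^{1/2-m}|r|_m$. Interpolating the lower derivatives, we find $m_0\ge1$ such that, for all large $n$,

$$|T_nr|_m\le\tfrac14|r|_m+C_m|r|_0\qquad(m\ge m_0).\tag{4.2}$$

We claim that the functions $\psi+\psi\circ\sigma_{\theta'}$, with $\psi\in C_c^\infty(\Lambda^\circ\cap\sigma_{\theta'}\Lambda^\circ)$, span a dense subspace of $H_0^{m_0}(\Lambda)$. Let a distribution $\varphi$ annihilate them, and fix $x\in\Lambda^\circ$. For $\psi$ supported near $x$ and $\theta'$ near the tangent direction at $x$, we have $\varphi(\psi)=-\varphi(\psi\circ\sigma_{\theta'})$. The derivative of $\sigma_{\theta'}(x)$ in $\theta'$ is nonzero there. Averaging in $\theta'$ against a smooth weight therefore shows that $\varphi$ is smooth near $x$. The identity becomes $\varphi=-|\sigma_{\theta'}'|\,\varphi\circ\sigma_{\theta'}$. At a fixed point $\sigma_{\theta'}'=-1$, so $\varphi(x)=0$. This proves the claim.

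The embedding $H_0^{m_0}\subset L^2$ is compact. We can thus choose finitely many linearly independent functions of the above form such that the orthogonal projection $S$ onto their span satisfies $C_{m_0}|r-Sr|_0\le\frac18|r|_{m_0}$. Approximating their directions from $\Theta_n$ gives orthogonal projections $S_n\to S$ in norm, with $|S_nr|_m\le C_m'|r|_{m_0}$. By (4.2), the operators $K_n:=T_n(1-S_n)$ satisfy

$$|K_nr|_{m_0}\le\tfrac12|r|_{m_0},\qquad|K_nr|_m\le\tfrac14|r|_m+C_m''|r|_{m_0}\quad(m\ge m_0).$$

If $(r_n)$ is bounded and supported in $\Lambda^\circ$, then $v_n:=\sum_{j\ge0}K_n^jr_n$ is therefore bounded. Moreover,

$$r_n=(1-K_n)v_n=S_nv_n+(1-T_n)(1-S_n)v_n.$$

The first term lies in $\mathcal E$ by construction, and the second by (4.1).

It remains to treat a conic arc, which can occur only under (V3). Up to an affine map, the conic is $(\cos t,\sin t)$, $(t,t^2)$ or $(\cosh t,\sinh t)$. In each case $\sigma_{\theta'}(t)=\alpha(\theta')-t$, where $\alpha$ is a local diffeomorphism.

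Countably many such parametrized arcs cover the conic part of $\Gamma$. Hence, almost surely, every triple of sampled tangent directions of any of these arcs gives a Diophantine ratio $(\alpha_3-\alpha_1)/(\alpha_2-\alpha_1)$. Translate $t$ so that $y$ corresponds to $0$. Fix a triple with $|\alpha_i|<\varepsilon$, and set $\beta:=\alpha_2-\alpha_1$ and $\beta':=\alpha_3-\alpha_1$.

Let $(r_n)$ be bounded and supported in $(-\varepsilon,\varepsilon)$. By Fourier series and the Diophantine condition, its $\beta$-periodization can be written as

$$\sum_jr_n(\cdot+j\beta)=c_n+\varphi_n-\varphi_n(\cdot+\beta'),$$

with bounded constants $c_n$ and a bounded $\beta$-periodic sequence $(\varphi_n)$. Choose a smooth $\chi$, even about $\alpha_1/2$ and supported within $|\beta|$ of that point, with $\sum_j\chi(\cdot+j\beta)=1$. Then

$$\tilde r_n:=r_n-c_n\chi-\chi\varphi_n+(\chi\varphi_n)(\cdot+\beta')$$

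has periodization zero. Hence $\tilde r_n=\psi_n-\psi_n(\cdot+\beta)$, where $\psi_n:=\sum_{j\ge0}\tilde r_n(\cdot+j\beta)$ is supported in the convex hull of $\operatorname{supp}\tilde r_n$. All supports lie within $O(\varepsilon)$ of $0$, and the shifts by $\beta$ and $\beta'$ are words of length two. For small $\varepsilon$, (4.1) and the evenness of $\chi$ give $(r_n)\in\mathcal E$. □

These local results combine into a global one.

**Theorem 4.1.** *Under any of (V1)–(V3), every bounded sequence on $\Gamma$ is the restriction of a finite sum of ridge sequences.*

*Proof.* Call an open subset of $\Gamma$ *good* if the assertion holds for sequences supported in it. By a partition of unity, the union of all good sets is good. Suppose that its complement $K$ is nonempty. Choose a horizontal plane $\Pi$ meeting $K$, with $\Pi=\mathbb R^2$ if $d=2$.

For all but countably many $\theta$, each supporting line of $K\cap\Pi$ with direction $\theta$ meets $K$ in one point. For almost every $\theta$, all tangencies of $\Gamma$ with lines in $\Pi$ of direction $\theta$ are simple. At regular points of the section $\Gamma\cap\Pi$, this is Sard's theorem for the tangent direction. The other points are finitely many nondegenerate critical points of $x_3$, and each excludes finitely many directions.

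We thus find a solvable pair $(y,\ell)$ with $K\cap\ell=\{y\}$. Choose $\eta<\operatorname{dist}(\ell,K\setminus U_0)$ and the corresponding $U$. From a bounded sequence supported in $U$, subtract the ridge sequences given by solvability. The remainder is supported in the compact set

$$\{x\in\Gamma\setminus U_0:\operatorname{dist}(x,\ell)\le\eta\},$$

which lies in the good set $\Gamma\setminus K$. So $U$ is good, contradicting $y\in K$. □

## 5. Recovery Analysis

We now move the certificate into $V(\Theta_n)$ and derive the main results.

**Lemma 5.1.** *Assume one of (V1)–(V3), and let $p_0\in C_c^\infty(\Omega)$. For large $n$ there are $p_n\in V(\Theta_n)$ such that $p_n-p_0$ vanishes on $\Gamma$, is orthogonal to $\mathcal S_k$, and tends to zero in $C^1(\overline\Omega)$. Moreover, $(R_\theta)_{\theta\in\Theta_n}$ is injective on $\mathcal S_k$ for large $n$.*

*Proof.* The functions $R_\theta^*q$, with $\theta\in\Sigma$ and $q$ smooth, span a dense subspace of $C^\infty(\mathbb R^d)$. Indeed, they include $e^{\zeta\cdot x}$ for all $\zeta\in\bigcup_{\theta\in\Sigma}(\mu\theta+\theta^\perp)$, and this set has interior points. A compactly supported distribution annihilating them has an entire Laplace transform that vanishes on an open subset of $\mathbb R^d$, so it is zero.

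Let $\varphi\in C_c^\infty(\Omega)$. By density and a diagonal argument, there are smooth $\varphi_n'\in V(\Theta_n)$ tending to $\varphi$ in $C^\infty(\overline\Omega)$. Choose $\varepsilon_n\to0$ so slowly that $(\varphi-\varphi_n')/\varepsilon_n$ is bounded. By Theorem 4.1, this sequence agrees on $\Gamma$ with a bounded sequence $t_n\in V(\Theta_n)$. Then $\varphi_n'+\varepsilon_nt_n$ equals $\varphi$ on $\Gamma$ and tends to $\varphi$ in $C^1$.

Apply this to $p_0$, and to functions $\varphi_l\in C_c^\infty(\Omega\setminus\Gamma)$ biorthogonal to a basis of $\mathcal S_k$. The approximants $\varphi_{l,n}$ vanish on $\Gamma$, and their matrix of pairings with that basis tends to the identity. This gives injectivity. It also lets us correct the approximant of $p_0$ by a combination of the $\varphi_{l,n}$, with coefficients tending to zero, so that the orthogonality holds. □

**Theorem 5.1.** *Let $f$ be an object of degree $k$, and let $0<L\le L_0$, with $L_0$ from Lemma 3.2. Let $\Theta_n$ become dense in $\Sigma$ and satisfy one of (V1)–(V3). Then, for all large $n$, $w^f$ is the unique minimizer of the coupled model with views $\Theta_n$. In particular, the model recovers $f$.*

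*Proof.* Lemmas 3.2, 3.3 and 5.1 give a certificate $p\in V(\Theta_n)$. If $w_0$ satisfies (2.1), then $\int p(w_0-f)=0$. By (3.3), $J(w)\ge J(w^f)$, and equality forces $\mathcal Dw=0$ outside $\Gamma$. In that case $w$ consists of the piecewise derivatives of $w_0\in\mathcal S_k$. Injectivity gives $w_0=f$. □

Under (V1) and (V2) the sequence $\Theta_n$ is arbitrary. Hence there is $\varepsilon>0$ such that *every* finite set that is $\varepsilon$-dense in $\Sigma$, and symmetric in case (V1), recovers $f$. In particular, $2N$ equally spaced views suffice for all large $N$.

For noisy counts $g\ge0$, let $\mathrm{KL}(g,Y):=\int(Y-g+g\ln(g/Y))$. Up to a constant, this is the negative Poisson log-likelihood used in [22].

**Theorem 5.2.** *In the setting of Theorem 5.1, fix $\Theta=\Theta_n$ with $n$ large. There are $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $\mathrm{KL}(g,Af+\gamma)\le\delta^2$, then every minimizer of*

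$$\mathrm{KL}(g,Aw_0+\gamma)+\delta J(w),\qquad w_0\ge0,$$

*satisfies*

$$\int_\Omega d_\Gamma^2\,d|\mathcal Dw|\le C\delta,\qquad\|w_0-f\|_{L^1}\le C\delta^{1/2}.$$

The first bound shows that the total size of all false jumps outside any fixed neighborhood of $\Gamma$ is $O(\delta)$.

*Proof.* Write the certificate as $p=A^*q$ with $q$ bounded. Put $Y:=Aw_0+\gamma$ and $Y^f:=Af+\gamma$. Maximizing over $Y>0$ verifies the pointwise inequality

$$t(Y-g)\le Y-g+g\ln(g/Y)+t^2g\qquad(|t|\le1/2).\tag{5.1}$$

Applied to $Y^f$ with $t=-1/2$, it gives $\int g\le C$. By minimality,

$$\mathrm{KL}(g,Y)+\delta J(w)\le\delta^2+\delta J(w^f).\tag{5.2}$$

Apply (5.1) to $Y$ with $t=-\delta q$ and to $Y^f$ with $t=\delta q$. Together with (5.2), this yields

$$\delta\Big(J(w)-J(w^f)-\int q(Y-Y^f)\Big)\le2\delta^2+2\delta^2\int q^2g.$$

The first bound now follows from (3.3).

Inequality (5.2) also gives $J(w)\le C$ and $\mathrm{KL}(g,Y)\le C\delta$. By Cauchy–Schwarz, $\int d_\Gamma\,d|\mathcal Dw|\le C\delta^{1/2}$. We use the weighted Poincaré inequality [3],

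$$\inf_{c\in\mathbb R}\|a-c\|_{L^1(\Omega_i)}\le C\int_{\Omega_i}\operatorname{dist}(x,\partial\Omega_i)\,d|Da|,$$

for the coefficients in (2.3). It gives $\tilde f\in\mathcal S_k$ with $\|w_0-\tilde f\|_{L^1}\le C\delta^{1/2}$. Next, (5.1) with $t=\pm\delta^{1/2}$ gives $\|Y-Y^f\|_{L^1}\le C\delta^{1/2}$. Hence $\|A(\tilde f-f)\|_{L^1}\le C\delta^{1/2}$. Since $A$ is injective on the finite-dimensional space $\mathcal S_k$, the second bound follows. □

## 6. Comparison with TV, ICTV and TGV

Throughout this section $d=2$. The first lemma allows us to restore the constraint (2.1) after a perturbation whose projections are small and smooth.

**Lemma 6.1.** *Let $\mu\ge0$, let $\Theta$ have $N$ elements, and let $B\subset\Omega$ be a closed disc centered at $0$. If a bounded function $v$ supported in $B$ has smooth projections $R_\theta v$ for $\theta\in\Theta$, then some $\tilde v\in C_c^\infty(\Omega)$ has the same projections and satisfies*

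$$\|\tilde v\|_{C^1}\le C(\Theta,B,\mu)\sum_{\theta\in\Theta}\|R_\theta v\|_{C^N}.$$

*Proof.* If $\mu=0$, discard one view from each opposite pair. Use coordinates $x=an_\theta+t\theta$, where $n_\theta$ is a unit normal to $\theta$. Integration by parts gives

$$R_\theta(\theta'\cdot\nabla+\mu)=\big((\theta'\cdot n_\theta)\partial_a+\mu(1-\theta\cdot\theta')\big)R_\theta.$$

So $M_\theta:=\prod_{\theta'\ne\theta}(\theta'\cdot\nabla+\mu)$ satisfies $R_{\theta'}M_\theta=0$ for $\theta'\ne\theta$, and $R_\theta M_\theta=Q_\theta(\partial_a)R_\theta$ with a nonzero polynomial $Q_\theta$.

The functions $R_\theta^*q$ with $Q_\theta(-\partial_a)q=0$ span a finite-dimensional space of analytic functions. Using a fixed dual basis in $C_c^\infty(B^\circ)$, choose $v_0$ with the same integrals as $v$ against this space. These integrals are controlled by the projections of $v$.

Now $R_\theta(v-v_0)$ is orthogonal to $\ker Q_\theta(-\partial_a)$. It therefore equals $Q_\theta(\partial_a)\varphi_\theta$, where $\varphi_\theta$ is smooth, supported in $\pi_\theta B$, and controlled in $C^N$. Take a smooth $\chi$ of integral one supported close to $0$, and set

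$$\tilde v:=v_0+\sum_\theta M_\theta\big(\varphi_\theta(a)\chi(t)e^{-\mu t}\big).\qquad\square$$

Near an arc of $\Gamma$ transversal to $\theta$, the pair $(a,s)$ is a smooth coordinate system. For $v$ supported there,

$$R_\theta v(a)=\int v\big(y(a,s),s\big)\,m_\theta(a,s)\,ds,\tag{6.1}$$

with smooth $y$ and $m_\theta$. By the *slopes* of an object of degree one we mean its gradients on the sets $\Omega_i$.

**Theorem 6.1.** *Let $f$ be a planar object of degree one with $\inf f>0$. For every $\mu\ge0$ and every finite $\Theta$, the following hold.*

*(i) If some slope is nonzero, the TV model misses $f$.*

*(ii) If the slopes are not all equal, the ICTV model misses $f$ for all $\lambda_1,\lambda_2>0$.*

*(iii) If the slopes are not all equal, the TGV model misses $f$ whenever $\lambda_2/\lambda_1$ is below a positive number depending only on $f$.*

*Proof.* The unit tangent $\tau$ of a closed edge takes every direction. This allows the arcs below to be chosen transversal to all views.

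For (ii), suppose that $(f_1,f_2)$ is a minimizer with $f_1+f_2=f$. Choose such an arc $\Lambda$ on which $\nabla F\cdot\tau\ne0$. The absolutely continuous part of $Df_1$ has density $\xi:=\nabla f-\nabla f_2\in BV$. It has one-sided limits $\xi^\pm$ along almost every normal to $\Lambda$ [2]. Since $D^2f_2$ is symmetric, the jump of $\nabla f_2$ is parallel to $\nu$. Hence $(\xi^+-\xi^-)\cdot\tau\ne0$, and almost everywhere one of $\xi^\pm$ is not parallel to $\nu$. For (i), the same conclusion holds with $f_2=0$, on an arc along which an adjacent slope has a nonzero tangential component.

Take $0\le\chi\in C_c^\infty(\Lambda)$, $\chi\ne0$, and soften the edge with

$$v_\eta:=-\chi(y)\operatorname{sign}(s)\,(1-|s|/\eta)_+.$$

Its jump is $-2\chi$, and its gradient in the layer $|s|<\eta$ is $\chi\nu/\eta+O(1)$. Put $\Phi(\xi):=\xi\cdot\nu/|\xi|$ and $\Phi(0):=1$. Then

$$\frac{d}{d\varepsilon}\Big|_{0^+}|D(f_1+\varepsilon v_\eta)|(\Omega)=-2\int_\Lambda\chi+\frac1\eta\int_\Lambda\int_{-\eta}^\eta\chi\,\Phi(\xi)\,ds\,dy+O(\eta).$$

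The function $\Phi$ is bounded and upper semicontinuous. The upper limit as $\eta\to0$ is thus at most

$$-\int_\Lambda\chi\,\big(2-\Phi(\xi^+)-\Phi(\xi^-)\big)<0.$$

By (6.1), the projections of $v_\eta$ are $O(\eta)$ in every $C^m$, so $\|\tilde v_\eta\|_{C^1}=O(\eta)$. Fix a small $\eta$ and then a small $\varepsilon>0$. Replacing $f_1$ by $f_1+\varepsilon(v_\eta-\tilde v_\eta)$ preserves (2.1) and lowers the objective. This proves (i) and (ii).

For (iii), let $\xi^f$ be the piecewise constant gradient of $f$. Put $b:=\nabla F$ and $b\odot\nu:=(b\otimes\nu+\nu\otimes b)/2$. Choose a smooth compactly supported symmetric matrix field $W$ with $|W|\le1$, equal to $b\odot\nu/|b\odot\nu|$ on the edges where $b\ne0$. For every $\xi$,

$$|E\xi|(\Omega)\ge|E\xi^f|(\Omega)-\|\operatorname{div}W\|_\infty\|\xi-\xi^f\|_{L^1}.$$

Assume that $\lambda_2\|\operatorname{div}W\|_\infty\le\lambda_1$. If some $(f,\xi)$ is a minimizer, then so is $(f,\xi^f)$.

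On an edge with $b\ne0$, choose $\Lambda$ on which $|b\cdot\nu|-|b\cdot\tau|\ge|b|/2$, and take $\chi$ as before. Move the jump of $\xi^f$ to the curve $s=\varepsilon\chi(y)$, where $\varepsilon$ and $b\cdot\nu$ have opposite signs. In the layer between this curve and $\Lambda$, add to $f$ the function

$$v:=|b\cdot\nu|\,(s-\varepsilon\chi(y)).$$

This creates no new jump of the image, and lowers its jump on $\Lambda$ by $|\varepsilon|\chi|b\cdot\nu|$. In the layer, the new image gradient and the new vector field have equal normal components, so their difference has norm $|b\cdot\tau|+O(\varepsilon)$.

The first variation of the anisotropic length $\int|b\odot\nu|$ is bounded by $C|b|\kappa_\Gamma\int\chi$. Here $\kappa_\Gamma$ is the largest absolute curvature and $C$ is an absolute constant. By (6.1), the projections of $v$ are $O(\varepsilon^2)$ in every $C^m$. After subtracting $\tilde v$, the constraint (2.1) holds and the objective has changed by at most

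$$|\varepsilon|\,|b|\Big(-\frac{\lambda_1}2+C\kappa_\Gamma\lambda_2\Big)\int_\Lambda\chi+O(\varepsilon^2).$$

This is negative for small $\varepsilon$ when $\lambda_2/\lambda_1<1/(2C\kappa_\Gamma)$. □

Part (i) is sharp by Theorem 5.1 with $k=0$. The next result shows that part (ii) is sharp as well.

**Proposition 6.1.** *Let $f$ be a planar object of degree one whose slopes are all equal, and let $\lambda_1,\lambda_2>0$. Under any of (V1)–(V3), the ICTV model recovers $f$ from $\Theta_n$ for all large $n$.*

*Proof.* Write $f=f_1+f_2$ with $f_1$ an object of degree zero and $f_2$ affine. With $G$ as in Lemma 3.2 for $k=0$, the field $Z_0:=G(s/\rho)\nu$ defines a certificate for $f_1$ for every small $\rho$. It is the gradient of a function that is constant near $\partial\Omega$, so $\int Z_0=0$. Also $\|Z_0\|_{L^2}=O(\rho^{1/2})$.

Apply Lemma 5.1 with $k=1$ and Lemma 3.3 with $k=0$. We obtain a certificate $p=-\operatorname{div}Z\in V(\Theta_n)$ with $\int Z=\int xp=0$ and with $\|Z\|_{L^2}$ as small as we wish. The Sobolev–Poincaré inequality for $\nabla u_2$ then gives $\lambda_1|\int pu_2|\le\frac12\lambda_2|D^2u_2|(\Omega)$.

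Under (2.1), $\int p(u_1+u_2)=|Df_1|(\Omega)$. The ICTV objective is therefore at least

$$\lambda_1|Df_1|(\Omega)+c\lambda_1\int d_\Gamma^2\,d|Du_1|+\tfrac12\lambda_2|D^2u_2|(\Omega).$$

So $(f_1,f_2)$ is a minimizer, and every minimizer has $u_1+u_2\in\mathcal S_1$. Injectivity gives $u_1+u_2=f$. □

Finally, the hypothesis $\mu>0$ cannot be dropped from (V1). The example uses the directions of affinely regular polygons, as in [12].

**Proposition 6.2.** *Let $\mu=0$ and $f=1+\mathbf 1_O$, where $O\Subset\Omega$ is bounded by a noncircular ellipse. Let $k\ge0$ and $L\le L_0$. There are symmetric finite sets of views, becoming dense in $S^1$, for each of which the coupled model misses $f$.*

*Proof.* In suitable Cartesian coordinates, $\partial O$ is $(a\cos t,b\sin t)$. Its curvature $\kappa=ab(a^2\sin^2t+b^2\cos^2t)^{-3/2}$ is even and is not a trigonometric polynomial. Hence $\int\kappa\cos Nt\,dt\ne0$ for infinitely many $N$. For such $N$, take as views the tangent directions at the zeros $t_j$ of $\cos Nt$.

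Let $\psi(t):=\phi(\cos Nt)$, where $\phi$ is smooth, odd, zero near $0$, and so close to the identity that $\int\kappa\psi\,dt\ne0$. Let $O_\varepsilon$ be bounded by $(1+\varepsilon\psi(t))(a\cos t,b\sin t)$. Its perimeter has derivative $ab\int\kappa\psi\,dt\ne0$ at $\varepsilon=0$.

The boundary moves only where it is transversal to all views. So the projections of $v:=\mathbf 1_{O_\varepsilon}-\mathbf 1_O$ are jointly smooth in $\varepsilon$ and the detector variable. The affine reflection corresponding to $t\mapsto2t_j-t$ exchanges $O_\varepsilon$ and $O_{-\varepsilon}$, and maps each line of the $j$th view isometrically to itself. The projections are thus even in $\varepsilon$, and hence $O(\varepsilon^2)$ in every $C^m$.

For small $\varepsilon$ of the right sign, $u:=f+v-\tilde v$ satisfies (2.1), and

$$J(u,0,\dots,0)=|Du|(\Omega)<J(w^f).$$

By Lemmas 3.1 and 3.2, every $w$ with $w_0=f$ has $J(w)\ge J(w^f)$, so no such $w$ is a minimizer. □

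## 7. Conclusions

With finitely many views, a ramp confined to a disc on a flat positive background is not reconstructed exactly by TV, by ICTV, or by TGV with a small ratio of weights, even from noiseless data. Placing the terms of all orders under one Euclidean norm removes this defect. For a small length parameter and under (V1), (V2) or (V3), the coupled model recovers piecewise polynomial objects with smooth disjoint edges of nonvanishing contrast. It is also stable under the Poisson likelihood. Attenuation helps, because opposite views remove the obstruction that ellipses present without it.

The results do not cover corners, crossing edges or collimator blur. An explicit bound on the number of views, and the behavior of standard TGV for arbitrary weights, remain open.
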